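# Best-Case Divergence Suffices for Adversarially Robust Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier deployed on an unlabeled target domain may face both a distribution shift and an adversary. For classes of finite VC and adversarial VC dimension, Wang et al. (2024) bounded its adversarial target loss by a source loss, a domain divergence and an ideal joint loss. The last two terms are evaluated at the *worst* perturbation of the target sample. We construct an improper learner for which the same bound holds with the divergence evaluated at the *best* perturbation. The result covers arbitrary perturbation sets and needs only finite VC dimension. The new bound is never larger than the old one, up to the constant in the remainder, and it can tend to zero when the old one is vacuous. We then remove the source loss and halve the divergence, at the price of either a slower remainder or one random threshold known to the adversary. A matching lower bound shows that the resulting expression is asymptotically the best high-probability guarantee in terms of these quantities.

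## 1 Introduction

In unsupervised domain adaptation (UDA), a learner has labeled examples from a source domain and must predict on a target domain for which it has no labels. If test inputs can also be perturbed by an adversary, the quantity to control is the adversarial target loss, which the learner cannot even estimate.

Wang et al. (2024) gave a generalization bound for this loss and derived the DART defense from it. Their bound lets the adversary move the target sample as far from the source as the hypothesis class can detect. One fragile hypothesis in the class can make this divergence large, even when the two domains coincide and a perfectly robust classifier exists.

We show that this cost can be avoided. If the ideal joint loss is small under every perturbation, then the learner can also use the perturbations, to move the target *toward* the source. Our contributions are the following.

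1. **Generalization Bound.** We replace the worst-case divergence of Wang et al. by the best-case divergence. The coefficients are unchanged, and the adversarial VC dimension disappears from the remainder (Theorem 3.1).
2. **Optimal Coefficients.** We give learners whose loss is at most half the best-case divergence plus twice the worst-case ideal joint loss, up to a vanishing remainder (Theorem 3.2).
3. **Lower Bounds.** This expression is exactly optimal whenever it is at most one. Improper outputs and some dependence on the VC dimension are both necessary (Theorem 5.1).

The results are statistical. We make no claim of computational efficiency.

### 1.1 Related Work

**UDA.** Divergence bounds go back to Ben-David et al. (2010) and Mansour et al. (2009), and Y. Zhang et al. (2019) gave a hypothesis-dependent version. The idea that local consistency can carry labels across a shift appears in Shu et al. (2018), and Cai et al. (2021) prove that it does under an expansion assumption. Courty et al. (2017) minimize over transports between the domains, under Lipschitz-type assumptions. We use neither kind of assumption.

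**Adversarial Robustness.** Cullina et al. (2018) introduced the adversarial VC dimension. Montasser et al. (2019) showed that VC classes are robustly learnable from labeled data, though only improperly in general. Montasser (2026) and Hanneke and Shaeiri (2026) obtained sample complexity linear in the VC dimension by bagging. Our bagging lemma adapts the leave-one-out argument of Hanneke and Shaeiri. It uses the suffix averaging of Aden-Ali et al. (2023); see Mathiasen et al. (2026) for the agnostic case.

We borrow four further ideas: the minimax view of mixtures (Feige et al., 2015), thresholding a randomized binary classifier (Gnecco Heredia et al., 2023), splitting the robust loss into error and instability (H. Zhang et al., 2019), and running a learner on all labelings of an unlabeled sample (Hopkins et al., 2022).

**Adversarial Robustness in UDA.** The closest result is that of Wang et al. (2024). Deng et al. (2023) and Shi and Liu (2025) give Rademacher bounds based on adversarial discrepancies. Yang et al. (2025) use a robust margin disparity discrepancy together with a local Lipschitz term. These divergences are all built from worst-case perturbations. Huang et al. (2025) make a standard UDA teacher robust and control its error by the unperturbed divergence. To our knowledge, no earlier bound on the adversarial target loss minimizes the divergence over the adversary's perturbations.

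## 2 Problem Setup and Preliminaries

**UDA setup.** Labels lie in $\{0,1\}$, and $\mathcal H$ is a nonempty class of classifiers on $\mathcal X$. We put $V=\max\{1,\mathrm{VC}(\mathcal H)\}$. The samples $\mathcal Z_S$ and $\mathcal Z_T$ are independent and consist of $n$ i.i.d. draws from $\mathcal D_S$ and $\mathcal D_T$, respectively. Their unlabeled parts are $X_S$ and $X_T$. A learner sees only $\mathcal Z_S$ and $X_T$. It may use random bits in training, which are included in all probability statements.

**Robustness setup.** Every $x$ has a known, nonempty perturbation set $\mathcal B(x)\subseteq\mathcal X$. For a *score* $u:\mathcal X\to[0,1]$, let
$$
r(u;x,y)=\sup_{z\in\mathcal B(x)}|u(z)-y|,\qquad L(u;\mathcal D)=\mathbb E_{\mathcal D}|u(x)-y|,\qquad L_{\rm adv}(u;\mathcal D)=\mathbb E_{\mathcal D}\,r(u;x,y).
$$
For a classifier, these are the standard and adversarial 0-1 losses. We identify samples with their empirical distributions. A *perturbation* $\tilde{\mathcal Z}_T$ of $\mathcal Z_T$, with unlabeled part $\tilde X_T$, replaces each $x_i$ by a point of $\mathcal B(x_i)$ and keeps its label.

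As usual, all functions and selections that we integrate are assumed measurable. For a fixed source sample this is automatic when $\mathcal D_T$ is discrete, whatever $\mathcal X$, $\mathcal H$ and $\mathcal B$ are.

### 2.1 Standard UDA Theory

The divergence and ideal joint loss of Ben-David et al. (2010) are
$$
d_{\mathcal H\Delta\mathcal H}(X,X')=2\max_{h,h'\in\mathcal H}\Big|\Pr_X[h\ne h']-\Pr_{X'}[h\ne h']\Big|,\qquad
\gamma(\mathcal Z,\mathcal Z')=\min_{h\in\mathcal H}\big[L(h;\mathcal Z)+L(h;\mathcal Z')\big].
$$
Their inequality, applied to any two samples, says that every $h\in\mathcal H$ satisfies
$$
L(h;\mathcal Z')\le L(h;\mathcal Z)+\tfrac12 d_{\mathcal H\Delta\mathcal H}(X,X')+\gamma(\mathcal Z,\mathcal Z').\tag{1}
$$
The result we improve is its adversarial counterpart.

**Theorem 2.1 (Wang et al., 2024, Theorem 3.1).** Suppose that $V$ and the adversarial VC dimension $\mathrm{AVC}(\mathcal H)$ are finite. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
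$$
L_{\rm adv}(h;\mathcal D_T)\le L(h;\mathcal Z_S)+\sup_{\tilde{\mathcal Z}_T}\Big[d_{\mathcal H\Delta\mathcal H}(X_S,\tilde X_T)+2\gamma(\mathcal Z_S,\tilde{\mathcal Z}_T)\Big]+O\Bigg(\sqrt{\frac{\max\{V,\mathrm{AVC}(\mathcal H)\}\log n+\log\frac1\delta}{n}}\Bigg).\tag{2}
$$

## 3 Adversarially Robust UDA Theory

We state the upper bounds here. The learners are described in Section 4, and the proofs are in Appendix A. All implicit constants are absolute.

**Theorem 3.1.** Let $V<\infty$ and let $\mathcal B$ be arbitrary. There is a learner that outputs a classifier $\hat f:\mathcal X\to\{0,1\}$ with the following property. For all $\mathcal D_S,\mathcal D_T$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$
L_{\rm adv}(\hat f;\mathcal D_T)\le \underbrace{L(h;\mathcal Z_S)}_{\text{source loss}}+\underbrace{\inf_{\tilde X_T}d_{\mathcal H\Delta\mathcal H}(X_S,\tilde X_T)}_{\text{best-case divergence}}+2\underbrace{\sup_{\tilde{\mathcal Z}_T}\gamma(\mathcal Z_S,\tilde{\mathcal Z}_T)}_{\text{ideal joint loss}}+O(\epsilon),\tag{3}
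$$
where $\epsilon=\sqrt{(V\log(n+1)+\log(1/\delta))/n}$.

Evaluating the supremum in (2) at a maximizer of $\gamma$ gives $\inf d_{\mathcal H\Delta\mathcal H}+2\sup\gamma\le\sup[d_{\mathcal H\Delta\mathcal H}+2\gamma]$. So on every sample and for every $h$, the leading terms of (3) are at most those of (2).

The leading terms can be lowered further. Write
$$
\Delta=\Delta(X_T)=\tfrac12\inf_{\tilde X_T}d_{\mathcal H\Delta\mathcal H}(X_S,\tilde X_T),\qquad
\Gamma=\Gamma(\mathcal Z_T)=\sup_{\tilde{\mathcal Z}_T}\gamma(\mathcal Z_S,\tilde{\mathcal Z}_T),\qquad
\eta=\sqrt{\frac{V+\log(1/\delta)}{n}}.
$$
Both extrema are attained, since the objectives take finitely many values. The leading terms of (3) are $L(h;\mathcal Z_S)+2\Delta+2\Gamma$.

**Theorem 3.2.** Let $V<\infty$, let $\mathcal B$ be arbitrary, and let $\delta\in(0,1)$. For each of the following guarantees there is a learner that meets it with probability at least $1-\delta$, for all $\mathcal D_S,\mathcal D_T$.

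(a) The learner outputs a classifier $\hat f$ with
$$L_{\rm adv}(\hat f;\mathcal D_T)\le\Delta+2\Gamma+O(\sqrt\eta).$$

(b) The learner outputs a score $v$ whose threshold classifiers $f_\tau=\mathbb 1[v>\tau]$ satisfy
$$\int_0^1L_{\rm adv}(f_\tau;\mathcal D_T)\,d\tau\le\Delta+2\Gamma+O(\eta).$$

In (b), the threshold is drawn once and the adversary sees it before attacking.

**Size of the improvement.** Suppose that $\mathcal H$ contains the zero function and some $g$ that is nonconstant on $\mathcal B(x)$ for a fraction $q$ of the target points. The adversary can then vary the frequency of $\{g=1\}$ by $q$. Hence (2) is at least $q$ for every $h$, even if $X_S=X_T$. In contrast, $\Delta=0$ when $X_S=X_T$, provided that $x\in\mathcal B(x)$ for all $x$.

The new bounds can also be much smaller than bounds based on the unperturbed divergence. Take halfplanes in $\mathbb R^2$ and $\ell_\infty$ balls of radius 1. Let the source be uniform on $(\pm3,0)$ and the target uniform on $(\pm3,1)$, both labeled by $h=\mathbb 1[x_1>0]$. Then $L(h;\mathcal Z_S)=\Gamma=0$, and moving the target down by 1 shows that $\Delta=O(\eta)$ with probability at least $1-\delta$. So (3) tends to zero.

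However, the two halfplanes $\mathbb 1[x_1\pm10x_2>0]$ are both correct on the source and disagree on the whole target. Thus (1) is at least 1 and (2) is at least 2. Every classifier disagrees with one of these halfplanes on at least half of the target. So its source loss plus its 0-1 disparity discrepancy, standard or robust, is at least $1/2$.

**Members of $\mathcal H$.** Theorem 5.1(c) shows that (3) cannot hold with $h$ in place of $\hat f$. For completeness, we record an elementary sharpening of (2) that does apply to every $h$. It keeps the worst-case divergence, and so it is still vacuous in the example above.

**Proposition 3.3.** For any $\mathcal H$ and $\mathcal B$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$
L_{\rm adv}(h;\mathcal D_T)\le L(h;\mathcal Z_S)+\sup_{\tilde{\mathcal Z}_T}\Big[\tfrac12d_{\mathcal H\Delta\mathcal H}(X_S,\tilde X_T)+\gamma(\mathcal Z_S,\tilde{\mathcal Z}_T)\Big]+\sqrt{\frac{\log(1/\delta)}{2n}}.
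$$

## 4 Aligned Self-Training: the defenses behind the bounds

**Scores.** Let $\mathcal U$ be the closed convex hull of $\mathcal H$ in $[0,1]^{\mathcal X}$ with the product topology. It is compact. On any finite set of points, each $u\in\mathcal U$ equals a convex combination of members of $\mathcal H$. Write $s(u)=L(u;\mathcal Z_S)$, which is affine in $u$.

A *probe* is a functional $p(u)=b_0+b_1u(z)+b_2u(z')$ with $z,z'\in\mathcal X$ and $|b_1|,|b_2|\le1$. A loss $\ell(u;\xi)\in[0,1]$ is *admissible* if, for each example $\xi$, it is a supremum of probes as a function of $u\in\mathcal U$. Admissible losses are convex and lower semicontinuous. The loss $r$ is admissible.

**Bagging.** Let $\ell$ be admissible, and let $c$ be either $0$ or $s$. For each multiset $A$ of $m$ examples, fix a minimizer $u_A\in\mathcal U$ of
$$c(u)+\frac1m\sum_{\xi\in A}\ell(u;\xi),$$
and call the minimum $\mathrm{opt}(A)$. For a longer list $S$, let $v_S$ be the average of $u_A$ over all $m$-element sublists $A$. Given examples $\xi_1,\dots,\xi_{3m}$ with prefixes $S_t=(\xi_1,\dots,\xi_t)$, the routine $\mathrm{Bag}(c,\ell)$ returns
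$$\frac1m\sum_{t=2m+1}^{3m}v_{S_{t-1}}\in\mathcal U.$$

**The learner of Theorem 3.1.** Let $G\subseteq\mathcal H$ contain one hypothesis for each labeling of $X_S$ realized by $\mathcal H$. Sauer's lemma gives $|G|\le(n+1)^V$. Let $h_0\in G$ minimize $s$. Put $m=\lfloor n/7\rfloor$, and take disjoint blocks of $X_T$ of sizes $3m$, $3m$ and $m$.

1. **Learn an alignment.** For every finite multiset $S$ of points, fix a perturbation attaining $\Delta(S)$. Let $K_S(x)$ be the law of the point that the perturbation fixed for the multiset $S\cup\{x\}$ assigns to a uniformly chosen copy of $x$. With $S_t$ the prefixes of the first block, set
$$K(x)=\frac1m\sum_{t=2m+1}^{3m}K_{S_{t-1}}(x).$$
This is a distribution on $\mathcal B(x)$. For each $x$ in the other two blocks, independently draw $z\sim K(x)$.

2. **Train on filtered pseudo-labels.** For each $g\in G$, define the admissible loss
$$\ell_g(u;x,z)=\mathbb 1[g(z)=h_0(z)]\;r(u;x,h_0(z)).$$
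Thus $x$ receives the pseudo-label $h_0(z)$ and is kept only if $g$ agrees with it. Compute $w_g=\mathrm{Bag}(0,\ell_g)$ on the second block.

3. **Select a filter and a threshold.** Define
$$J(g,u)=\tfrac12s(g)+\mathbb E_{x,z}\Big[\tfrac12\mathbb 1[g(z)\ne h_0(z)]+\ell_g(u;x,z)\Big].$$
Among the pairs $(g,\mathbb 1[w_g>j/n])$ with $g\in G$ and $0\le j<n$, let $(\hat g,\hat f)$ minimize the empirical version of $J$ on the third block. Output $\hat f$.

A wrong pseudo-label can cost twice: once as an error, and once by forcing an error on a conflicting point. The filter reduces this double cost enough to keep the coefficient of the source loss at one.

**The learner of Theorem 3.2(a).** Put $\kappa=V+\log(1/\delta)$ and $m=\lceil\sqrt{n\kappa}\,\rceil$. If $3m>n/2$, output any classifier. Otherwise, run $\mathrm{Bag}(s,r)$ on each of the $2^{3m}$ labelings of the first $3m$ target points, and let $W$ be the list of outputs.

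Let $x_1,\dots,x_k$ be the remaining points, and let $z_1,\dots,z_k$ be a perturbation attaining $\Delta(x_1,\dots,x_k)$. For $w\in W$, set $f_w=\mathbb 1[w>1/2]$ and
$$\phi_i(w)=\max_{y\in\{0,1\}}\big[r(f_w;x_i,y)-|w(z_i)-y|\big].$$
Output $f_{\hat w}$, where $\hat w\in W$ minimizes $s(w)+\frac1k\sum_i\phi_i(w)$.

**The learner of Theorem 3.2(b).** With $m=\lfloor n/3\rfloor$, output $v=\mathrm{Bag}(s,\mathrm{osc})$, where
$$\mathrm{osc}(u;x)=\sup_{z,z'\in\mathcal B(x)}\big[u(z)-u(z')\big].$$
This learner never computes a divergence.

## 5 Optimality

**Theorem 5.1.**

(a) Let $\alpha,\beta\ge0$ with $\alpha+2\beta\le1$. There are a class of two hypotheses, a perturbation map, a source and two targets with the following properties. On both targets, every hypothesis has zero source loss, and $\Delta\to\alpha$ and $\Gamma\to\beta$ almost surely. For every $n$ and every learner, on one of the targets,
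$$\Pr\big[L_{\rm adv}(\hat f;\mathcal D_T)\ge\alpha+2\beta\big]\ge\tfrac12 .$$

(b) Let $\alpha\ge0$ and $\beta\in[0,\frac12]$ satisfy $q:=\alpha+2\beta(1-\beta)\le\frac12$, and let $M\ge2$. There are a class of $M$ hypotheses, a perturbation map, a source and $M$ targets on which $\Delta\to\alpha$ and $\limsup\Gamma\le\beta$ almost surely. For every $n$ and every learner, one of these targets has $\mathbb E L_{\rm adv}(\hat f;\mathcal D_T)\ge(1-M^{-1/2})q$.

(c) For every $M\ge2$, there is an instance with $V=1$, zero source losses, $\Delta=0$ and $\Gamma\le1/M$, in which every $h\in\mathcal H$ has $L_{\rm adv}(h;\mathcal D_T)=1$.

(d) For $2\le V\le n$, there are a class of VC dimension $V$ and a perturbation map such that every learner has $\mathbb E L_{\rm adv}(\hat f;\mathcal D_T)\ge(V-1)/(8n)$ on some instance with zero source losses and $\Delta=\Gamma=0$.

By (a), the expression $\Delta+2\Gamma$ in Theorem 3.2(a) is exact for every $\delta<1/2$. Taking $\alpha=0$ shows that the coefficient 2 in (3) cannot be lowered either, however large the other two coefficients are made. Part (b), with $\beta=0$ or with $\alpha=0$ and $\beta$ small, shows that both coefficients of Theorem 3.2(b) are optimal. Part (c) rules out proper learners, and part (d) rules out a remainder independent of $V$. The proof is in Appendix B.

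## 6 Conclusion

The worst-case divergence is not an inherent cost of adversarially robust UDA. For every VC class and every threat model, it can be replaced by the best-case divergence, and the optimal leading term is $\Delta+2\Gamma$. We have not determined the optimal remainder. In particular, it remains open whether a single classifier can attain $\Delta+2\Gamma+O(\eta)$ with high probability.

# Supplementary Material

## A Proofs of the Upper Bounds

We condition on $\mathcal Z_S$ throughout. The letter $C$ denotes an absolute constant that may change between occurrences. In Theorems 3.1 and 3.2 we may assume $n\ge7$. Since $V\ge1$, replacing $\delta$ by a constant fraction of itself only changes $C$, and we do so when intersecting a bounded number of events.

Let $\Delta_k$ and $\Gamma_k$ be the expectations of $\Delta$ and $\Gamma$ on a target sample of size $k$. Replacing one example changes $\Delta$ and $\Gamma$ by at most $1/k$, because the perturbations of the other examples can be kept. By McDiarmid's inequality, $\Delta_n\le\Delta+\eta$ and $\Gamma_n\le\Gamma+\eta$, each with probability at least $1-\delta$. It therefore suffices to prove both theorems with $\Delta_n,\Gamma_n$ in place of $\Delta,\Gamma$.

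### A.1 Auxiliary results

The Rademacher average of $\mathcal H$, and hence of $\mathcal U$, on any $k$ points is at most $C\sqrt{V/k}$ (Vershynin, 2018, Section 8.3). By symmetrization and contraction, independent, finitely supported random probes $p_1,\dots,p_k$ satisfy
$$
\mathbb E\sup_{u\in\mathcal U}\frac1k\sum_{i=1}^k\big(\mathbb Ep_i(u)-p_i(u)\big)\le C\sqrt{V/k}.\tag{4}
$$
They need not be identically distributed.

The bound also holds for probes drawn without replacement from a finite list. Indeed, the expectation of a convex function of a sum of vectors is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4; Gross and Nesme, 2010). The same bounds hold, with absolute values, for the frequencies of the sets $\{h\ne h'\}$, which form a class of VC dimension $O(V)$.

For $u,w\in\mathcal U$, let $\mathrm{dis}(u,w)$ be the average of $u+w-2uw$ over $X_S$.

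**Lemma A.1.** For $u,w\in\mathcal U$ we have $\mathrm{dis}(u,w)\le s(u)+s(w)$. Moreover, for any list $\tilde X=(z_1,\dots,z_k)$,
$$\frac1k\sum_i|u(z_i)-w(z_i)|\le\mathrm{dis}(u,w)+\tfrac12d_{\mathcal H\Delta\mathcal H}(X_S,\tilde X).$$

*Proof.* On the finite set $X_S\cup\tilde X$, write $u=\mathbb Eh$ and $w=\mathbb Eh'$ for independent random $h,h'\in\mathcal H$. At each point, $u+w-2uw=\Pr[h\ne h']\ge|u-w|$. Now take expectations in
$$\Pr_{X_S}[h\ne h']\le s(h)+s(h')\quad\text{and}\quad\Pr_{\tilde X}[h\ne h']\le\Pr_{X_S}[h\ne h']+\tfrac12d_{\mathcal H\Delta\mathcal H}(X_S,\tilde X).\qquad\square$$

**Lemma A.2.** Let $k\le n$, and let $\mathcal Z$ be a labeled target sample of size $k$. Then
$$\Delta_k\le\Delta_n+C\sqrt{V/k},\qquad \mathbb E\min_{u\in\mathcal U}\big[s(u)+L_{\rm adv}(u;\mathcal Z)\big]\le\Gamma_n+C\sqrt{V/n}.$$

*Proof.* Take a perturbation attaining $\Delta$ on a sample of size $n$, and restrict it to $k$ uniformly chosen distinct indices. The result is a perturbation of an i.i.d. sample of size $k$. The restriction changes the frequencies of the sets $\{h\ne h'\}$ uniformly by at most $C\sqrt{V/k}$ in expectation. This proves the first claim.

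For the second, a minimizer on $n$ examples can be used on a random sublist of $k$ of them, so it suffices to treat $k=n$. Fix $\mathcal Z=((x_i,y_i))_{i\le n}$. For a tuple $\pi$ of finitely supported distributions $\pi_i$ on $\mathcal B(x_i)$, put
$$F(u,\pi)=s(u)+\frac1n\sum_i\mathbb E_{z\sim\pi_i}|u(z)-y_i|.$$
The function $F$ is affine in $\pi$. It is affine and continuous in $u$ on the compact convex set $\mathcal U$. Under these conditions the minimax theorem of Fan (1953) gives
$$\min_u\big[s(u)+L_{\rm adv}(u;\mathcal Z)\big]=\min_u\sup_\pi F(u,\pi)=\sup_\pi\min_uF(u,\pi).$$
Fix $\pi$, and draw $z_i\sim\pi_i$ independently to form a perturbation $\tilde{\mathcal Z}$. By (4),
$$\min_uF(u,\pi)\le\mathbb E\min_u\big[s(u)+L(u;\tilde{\mathcal Z})\big]+C\sqrt{V/n}.$$
The inner minimum equals $\gamma(\mathcal Z_S,\tilde{\mathcal Z})$, which is at most $\Gamma(\mathcal Z)$. Take the supremum over $\pi$ and then the expectation over $\mathcal Z$. $\square$

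The next lemma is the suffix-averaging argument of Aden-Ali et al. (2023), in the form we need.

**Lemma A.3.** Let $\xi_1,\dots,\xi_{3m}$ be i.i.d., with prefixes $S_t$. Let $\lambda(\xi;S)\in[0,2]$ be symmetric in the entries of $S$. Suppose that for each $t$ with $2m<t\le3m$ and each possible value of $S_t$,
$$\frac1t\sum_{i=1}^t\lambda(\xi_i;S_t^{-i})\le\Phi(S_t),$$
where $S_t^{-i}$ omits the $i$th entry. Suppose also that replacing one entry changes $\Phi(S_t)$ by at most $1/t$, and that $\mathbb E\Phi(S_t)\le\mu$. Then, with probability at least $1-\delta$,
$$\frac1m\sum_{t=2m+1}^{3m}\mathbb E_\xi\lambda(\xi;S_{t-1})\le\mu+C\sqrt{\log(3/\delta)/m}.$$

*Proof.* Let $Y_t=\lambda(\xi_t;S_{t-1})$. The variables $\mathbb E_\xi\lambda(\xi;S_{t-1})-Y_t$ are bounded martingale differences.

Let $\mathcal F_t$ be generated by the multiset $S_t$ and by $\xi_{t+1},\dots,\xi_{3m}$. Then $\mathcal F_t\subseteq\mathcal F_{t-1}$, and $Y_t$ is $\mathcal F_{t-1}$-measurable. So the variables $Y_t-\mathbb E[Y_t\mid\mathcal F_t]$ are bounded martingale differences in reverse time. By exchangeability, $\mathbb E[Y_t\mid\mathcal F_t]$ is the leave-one-out average, which is at most $\Phi(S_t)$.

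Finally, replacing one example changes $\frac1m\sum_t\Phi(S_t)$ by at most $1/(2m)$. Apply Azuma's inequality to the two martingales and McDiarmid's inequality to this average, each with failure probability $\delta/3$. $\square$

**Lemma A.4.** On $3m$ i.i.d. examples, with probability at least $1-\delta$, the score $v=\mathrm{Bag}(c,\ell)$ satisfies
$$c(v)+\mathbb E_\xi\ell(v;\xi)\le\mathbb E\,\mathrm{opt}(S_m)+C\sqrt{(V+\log(1/\delta))/m}.$$
Also, $\mathbb E\,\mathrm{opt}(S_m)\le c(u)+\mathbb E_\xi\ell(u;\xi)$ for every $u\in\mathcal U$.

*Proof.* The second statement follows by using $u$ in the minimization. For the first, put $\lambda(\xi;S)=c(v_S)+\ell(v_S;\xi)$. Fix a list $S$ of length $t$ with $2m<t\le3m$. For each $i$, choose a probe $p_i\le\ell(\cdot\,;\xi_i)$ with
$$p_i(v_{S^{-i}})\ge\ell(v_{S^{-i}};\xi_i)-1/m.$$
Let $A$ be a uniform $m$-element subset of the indices. The probes do not depend on $A$. Since $c$ and the $p_i$ are affine, averaging over the pairs $(i,A)$ with $i\notin A$ gives
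$$\frac1t\sum_i\lambda(\xi_i;S^{-i})\le\frac1m+\mathbb E_A\Big[c(u_A)+\frac1{t-m}\sum_{i\notin A}p_i(u_A)\Big].$$
We have the identity
$$\frac1{t-m}\sum_{i\notin A}p_i=\frac1m\sum_{i\in A}p_i+\frac t{t-m}\Big(\frac1t\sum_{i\le t}p_i-\frac1m\sum_{i\in A}p_i\Big).$$
At $u_A$, the first term on the right is at most $\mathrm{opt}(A)-c(u_A)$. The second has expectation at most $C\sqrt{V/m}$, by (4) without replacement and $t/(t-m)\le2$.

So Lemma A.3 applies with $\Phi(S)=\mathbb E_A\mathrm{opt}(A)+C\sqrt{V/m}$. Indeed, replacing one entry changes $\Phi$ by at most $\frac mt\cdot\frac1m=\frac1t$, and $\mathbb E\Phi(S_t)=\mathbb E\,\mathrm{opt}(S_m)+C\sqrt{V/m}$. Convexity of $c+\ell$ finishes the proof. $\square$

**Lemma A.5.** There is a score $u^*\in\mathcal U$, not depending on the target sample, such that $s^*=s(u^*)$ and $R^*=L_{\rm adv}(u^*;\mathcal D_T)$ satisfy
$$s^*+R^*\le\Gamma_n+C\sqrt{V/n}.$$

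*Proof.* Run $\mathrm{Bag}(s,r)$ with $m=n$ on an auxiliary labeled target sample. By Lemmas A.2 and A.4, its output satisfies the inequality with probability at least $1/2$. Fix one such output. $\square$

The score $u^*$ is used only in the analysis.

### A.2 Proof of Theorem 3.1

Since $h_0$ minimizes $s$ over $\mathcal H$, it suffices to treat $h=h_0$.

For $g\in G$, let $\mathcal U_g$ be the closed convex hull of the hypotheses that agree with $g$ on $X_S$. The convex hull of the finitely many compact convex sets $\mathcal U_g$ is compact, so it equals $\mathcal U$. Hence
$$u^*=\sum_{g\in G}\rho_gu_g$$
for a probability vector $\rho$ and scores $u_g\in\mathcal U_g$. Since $u_g=g$ on $X_S$, we have $\mathrm{dis}(g,u_g)=0$ and $\sum_g\rho_gs(g)=s^*$.

Below, unless stated otherwise, $\mathbb E$ and $\Pr$ refer to a fresh $(x,y)\sim\mathcal D_T$ and $z\sim K(x)$.

**Step 1: the alignment generalizes for fixed pairs of scores.** Fix $u,w\in\mathcal U$, and put $\lambda(x;S)=\mathbb E_{z\sim K_S(x)}|u(z)-w(z)|$. Let $S=(x_1,\dots,x_t)$, with fixed optimal perturbation $(z_1,\dots,z_t)$. The law $K_{S^{-i}}(x_i)$ picks $z_j$ for a uniform index $j$ with $x_j=x_i$. Therefore, by Lemma A.1,
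$$\frac1t\sum_i\lambda(x_i;S^{-i})=\frac1t\sum_i|u(z_i)-w(z_i)|\le\mathrm{dis}(u,w)+\Delta(S).$$

Apply Lemma A.3 with this right-hand side as $\Phi$, and bound $\Delta_t$ by Lemma A.2. Do this for the $2|G|$ pairs $(g,u^*)$ and $(g,u_g)$, none of which depends on the target sample. By a union bound, with probability at least $1-\delta$, all $g\in G$ satisfy
$$
\mathbb E|g(z)-u^*(z)|\le s(g)+s^*+D,\qquad \mathbb E|g(z)-u_g(z)|\le D,\tag{5}
$$
where $D=\Delta_n+C\epsilon$. Condition on a first block for which (5) holds.

**Step 2: the selected pair nearly minimizes $J$.** The pairs $(x,z)$ in the other two blocks are now i.i.d. By Lemma A.4 and a union bound, with probability at least $1-\delta$,
$$\mathbb E\ell_g(w_g;x,z)\le\mathbb E\ell_g(u^*;x,z)+C\epsilon\qquad\text{for all }g\in G.$$

For any score $w$, the classifier $\mathbb 1[w>\tau]$ can have an adversarial error at $(x,0)$ only if $\tau<\sup_{\mathcal B(x)}w$. It can have one at $(x,1)$ only if $\tau\ge\inf_{\mathcal B(x)}w$. Hence, for either label $y$,
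$$
\frac1n\sum_{j=0}^{n-1}r(\mathbb 1[w>j/n];x,y)\le r(w;x,y)+\frac1n,\qquad\int_0^1r(\mathbb 1[w>\tau];x,y)\,d\tau\le r(w;x,y).\tag{6}
$$
So for every $g$, some $j$ satisfies $J(g,\mathbb 1[w_g>j/n])\le J(g,u^*)+C\epsilon$.

There are at most $n|G|$ candidate pairs, and they do not depend on the third block. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$
J(\hat g,\hat f)\le\min_{g\in G}J(g,u^*)+C\epsilon\le\sum_g\rho_gJ(g,u^*)+C\epsilon.\tag{7}
$$

**Step 3: $J$ controls the adversarial loss.** For every $(x,y,z)$,
$$
r(\hat f;x,y)\le\tfrac12\mathbb 1[\hat g(z)\ne h_0(z)]+\ell_{\hat g}(\hat f;x,z)+\tfrac12\mathbb 1[h_0(z)\ne y]+\tfrac12\mathbb 1[\hat g(z)\ne y].
$$
This is an equality if $\hat g(z)=h_0(z)=y$. In all other cases the right-hand side is at least 1.

Put $e=|u^*(z)-y|$. By (5), $\Pr[\hat g(z)\ne y]\le\mathbb Ee+s(\hat g)+s^*+D$. The resulting term $\frac12s(\hat g)$ is the first term of $J$, so
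$$
L_{\rm adv}(\hat f;\mathcal D_T)\le J(\hat g,\hat f)+\tfrac12\Pr[h_0(z)\ne y]+\tfrac12\mathbb Ee+\tfrac12(s^*+D).\tag{8}
$$

**Step 4: averaging over filters.** Put
$$b=r(u^*;x,h_0(z)),\qquad a=|u^*(z)-h_0(z)|,\qquad a'=\sum_g\rho_g|g(z)-h_0(z)|.$$
Since $h_0(z)\in\{0,1\}$, we also have $a=\sum_g\rho_g|u_g(z)-h_0(z)|$. The second inequality in (5) then gives $\mathbb E|a-a'|\le D$. The map $t\mapsto t/2+(1-t)b$ is $\frac12$-Lipschitz, because $0\le b\le1$. Hence
$$
\sum_g\rho_gJ(g,u^*)=\tfrac12s^*+\mathbb E\big[\tfrac12a'+(1-a')b\big]\le\tfrac12(s^*+D)+\mathbb E\big[\tfrac12a+(1-a)b\big].\tag{9}
$$

We claim that, pointwise,
$$
\tfrac12a+(1-a)b+\tfrac12\mathbb 1[h_0(z)\ne y]+\tfrac12e\le a+2r(u^*;x,y).\tag{10}
$$
If $h_0(z)=y$, then $a=e$ and $b=r(u^*;x,y)$, so the left-hand side is at most $a+r(u^*;x,y)$. If $h_0(z)\ne y$, then $a=1-e$, and $b\le1$ shows that the left-hand side is at most $1+e=a+2e$. Since $z\in\mathcal B(x)$, we have $e\le r(u^*;x,y)$. This proves (10).

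Combining (7)–(10) gives
$$L_{\rm adv}(\hat f;\mathcal D_T)\le s^*+D+\mathbb Ea+2R^*+C\epsilon.$$
By (5) with $g=h_0$, we have $\mathbb Ea\le s(h_0)+s^*+D$. With Lemma A.5,
$$L_{\rm adv}(\hat f;\mathcal D_T)\le s(h_0)+2D+2(s^*+R^*)+C\epsilon\le s(h_0)+2\Delta_n+2\Gamma_n+C\epsilon.\qquad\square$$

### A.3 Proof of Theorem 3.2

**Part (a).** If $3m>n/2$, then $\eta$ is bounded below by an absolute constant and the claim is trivial. Otherwise $k\ge n/2$ and $\kappa\le m$.

One of the enumerated labelings is the true one. By Lemmas A.2 and A.4, with probability at least $1-\delta$ the corresponding $w^\circ\in W$ satisfies
$$
s(w^\circ)+L_{\rm adv}(w^\circ;\mathcal D_T)\le\Gamma_n+C\sqrt{\kappa/m}.\tag{11}
$$

For every score $w$, index $i$ and label $y$, we claim that
$$
r(f_w;x_i,y)\le\phi_i(w)+|w(z_i)-y|\le2r(w;x_i,y).\tag{12}
$$
The first inequality follows from the definition of $\phi_i$. For the second, suppose that the maximum in $\phi_i$ is attained at $y$. Then the middle expression equals $r(f_w;x_i,y)$, and an error of $f_w$ at a point $z$ forces $|w(z)-y|\ge1/2$. If the maximum is attained at $1-y$, then $\phi_i(w)\le1-|w(z_i)-(1-y)|=|w(z_i)-y|$, and the claim follows from $z_i\in\mathcal B(x_i)$.

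Let $\mathcal Z'$ be the last $k$ examples with their true labels $y_i$. Write $\Delta'=\Delta(x_1,\dots,x_k)$, $\bar\phi=\frac1k\sum_i\phi_i$ and $\bar e=\frac1k\sum_i|w^\circ(z_i)-y_i|$. Then
$$
\begin{aligned}
L_{\rm adv}(f_{\hat w};\mathcal Z')&\le\bar\phi(\hat w)+\frac1k\sum_i|\hat w(z_i)-w^\circ(z_i)|+\bar e&&\text{by (12)}\\
&\le\bar\phi(\hat w)+s(\hat w)+s(w^\circ)+\Delta'+\bar e&&\text{by Lemma A.1}\\
&\le\bar\phi(w^\circ)+2s(w^\circ)+\Delta'+\bar e&&\text{by the choice of }\hat w\\
&\le\Delta'+2\big[s(w^\circ)+L_{\rm adv}(w^\circ;\mathcal Z')\big]&&\text{by (12)}.
\end{aligned}
$$

The list $W$ and the score $w^\circ$ are independent of $\mathcal Z'$, and $|W|\le2^{3m}$. By Hoeffding's inequality, with probability at least $1-\delta$, the empirical adversarial losses of $w^\circ$ and of all $f_w$ with $w\in W$ are within $C\sqrt{m/n}$ of their means. By McDiarmid's inequality and Lemma A.2, $\Delta'\le\Delta_n+C\eta$ with probability at least $1-\delta$. Together with (11),
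$$L_{\rm adv}(f_{\hat w};\mathcal D_T)\le\Delta_n+2\Gamma_n+C\big(\sqrt{\kappa/m}+\sqrt{m/n}\big)\le\Delta_n+2\Gamma_n+C\sqrt\eta.$$

**Part (b).** For either label, $\mathrm{osc}(u;x)\le r(u;x,y)$. So by Lemma A.4, with probability at least $1-\delta$,
$$s(v)+\mathbb E_x\,\mathrm{osc}(v;x)\le s^*+R^*+C\eta.$$
Fix such a $v$. For every $z\in\mathcal B(x)$, the triangle inequality gives
$$r(v;x,y)\le\mathrm{osc}(v;x)+|v(z)-u^*(z)|+r(u^*;x,y).$$
Average this over an independent target sample of size $n$, taking the points $z$ from a perturbation that attains $\Delta$ on that sample. Apply Lemma A.1 to the middle term and take expectations:
$$L_{\rm adv}(v;\mathcal D_T)\le\mathbb E_x\,\mathrm{osc}(v;x)+s(v)+s^*+\Delta_n+R^*\le\Delta_n+2(s^*+R^*)+C\eta.$$
Lemma A.5 and the second inequality in (6) finish the proof. $\square$

### A.4 Proof of Proposition 3.3

Let $\Psi=\sup_{h\in\mathcal H}[L_{\rm adv}(h;\mathcal Z_T)-s(h)]$. Replacing one target example changes $\Psi$ by at most $1/n$. By Jensen's and McDiarmid's inequalities, with probability at least $1-\delta$,
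$$\sup_{h\in\mathcal H}\big[L_{\rm adv}(h;\mathcal D_T)-s(h)\big]\le\mathbb E\Psi\le\Psi+\sqrt{\log(1/\delta)/(2n)}.$$
For each $h$, some perturbation satisfies $L_{\rm adv}(h;\mathcal Z_T)=L(h;\tilde{\mathcal Z}_T)$. Applying (1) to it gives $\Psi\le\sup_{\tilde{\mathcal Z}_T}[\frac12d_{\mathcal H\Delta\mathcal H}+\gamma]$. $\square$

## B Proof of Theorem 5.1

In each construction, $\mathcal B(x)=\{x\}$ unless specified otherwise.

**(a)** Let $\mathcal X=\{o,a_0,a_1,c\}$ and $\mathcal B(a_i)=\{a_i,c\}$. For $\theta\in\{0,1\}$, define
$$h_\theta(o)=0,\qquad h_\theta(a_i)=i,\qquad h_\theta(c)=\theta.$$
The source is the point $o$ with label 0. Target $\theta$ puts masses $\beta,\beta,\alpha$ on $a_0,a_1,c$, all with label $\theta$. It puts the remaining mass on $o$ with label 0.

The two hypotheses disagree only at $c$, so $\Delta$ is the frequency of $c$ in $X_T$. Under any perturbation, $h_\theta$ errs only on examples that started at $a_{1-\theta}$. Without perturbation, both hypotheses err on all these examples. So $\Gamma$ is the frequency of $a_{1-\theta}$. The law of large numbers gives the stated limits.

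The learner's input has the same law on both targets. Hence, for some $\theta$, we have $\hat f(c)\ne\theta$ with probability at least $1/2$. On that event, $\hat f$ has an adversarial error at each of $a_0$, $a_1$ and $c$.

**(b)** Let $\mathcal X=\{0,1\}^M$ and $h_j(x)=x_j$. The source has independent Bernoulli$(\beta)$ coordinates and label 0. In target $j$, the point $x$ is uniform with probability $2q$ and is the zero vector otherwise, and its label is $x_j$.

Two distinct hypotheses disagree with probability $2\beta(1-\beta)$ on the source and $q$ on the target, so $\Delta\to\alpha$. Also $\Gamma\le s(h_j)\to\beta$.

The law of the learner's input does not depend on $j$. Let $\bar x$ be the mean coordinate of $x$. Averaged over $j$, any classifier has loss at least
$$2q\,\mathbb E_{x\text{ uniform}}\big[\tfrac12-|\bar x-\tfrac12|\big]\ge q\,(1-M^{-1/2}).$$

**(c)** Let $\mathcal X=\{0,\dots,M\}$, $\mathcal B(0)=\mathcal X$, and $h_j=\mathbb 1[x=j]$ for $1\le j\le M$. Both domains consist of the point 0 with label 0, so the source losses and $\Delta$ vanish. In any perturbation, some $j\ge1$ has frequency at most $1/M$, so $\Gamma\le1/M$. Each $h_j$ errs at $j\in\mathcal B(0)$.

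**(d)** Take points $(i,\sigma)$ and $c_i$ for $1\le i\le V$ and $\sigma\in\{0,1\}$, with $\mathcal B((i,\sigma))=\{(i,\sigma),c_i\}$. For $\theta\in\{0,1\}^V$, let $h_\theta((i,\sigma))=\sigma$ and $h_\theta(c_i)=\theta_i$. This class has VC dimension $V$.

The source is the point $(1,0)$ with label 0. Target $\theta$ is supported on the points $(i,\theta_i)$ with labels $\theta_i$. Each $i\ge2$ has mass $1/n$, and $i=1$ has the rest. The hypotheses agree outside the points $c_i$, and $h_\theta$ has zero adversarial loss. So the source losses, $\Delta$ and $\Gamma$ all vanish.

Draw $\theta$ uniformly. Each $i\ge2$ is absent from $X_T$ with probability $(1-1/n)^n\ge1/4$. Given that it is absent, $\hat f(c_i)\ne\theta_i$ with probability $1/2$. The expected adversarial loss, averaged over $\theta$, is therefore at least $(V-1)/(8n)$. $\square$
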